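\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Pass Complexity for Competitive Matrix Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study streaming algorithms that read the entries of an $m\times n$ matrix $A$, $m\le n$, in arbitrary order and return a matrix $B$ with $s$ non-zeros. The error $\|A-B\|_2$ is compared with the smallest error of \emph{any} $s$-sparse matrix. We show that a constant competitive ratio costs $\tilde\Theta(\log n)$ passes. First, for every fixed $\delta>0$, it is achieved on every matrix with $O(\log n\log\log n)$ passes and $\tO(n+n^\delta s)$ bits of memory. Second, it requires $\Omega(\log n)$ passes even with $n^{2-\delta}$ bits. Third, with a constant number $p$ of passes the best ratio lies between $n^{\Omega(1/p)}$ and $n^{O(p^{-1/3})}$. Running time is unrestricted throughout. On the hard inputs, $n$ non-zeros suffice offline for polynomially small relative error, yet a streaming algorithm can hardly improve on the zero matrix. The same inputs show that finding the top singular vector in $p$ passes requires a spectral gap of $n^{\Omega(1/p)}$. If whole rows arrive together, one pass and a polylogarithmic gap are known to suffice.
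\end{abstract}

\section{Introduction}

Given a matrix $A$ and a budget $s$, the best possible error of a sparse sketch is
\[
\opt_s(A)=\min\{\|A-B\|_2:\ \nnz(B)\le s\}.
\]
Sparse sketches are most useful when $A$ is too large to store. Achlioptas, Karnin and Liberty~\cite{AKL} therefore let the non-zeros of $A$ arrive as a stream, in arbitrary order, and proposed to judge a streaming algorithm against an opponent who sees all of $A$ and has unlimited time. Their opponent must sample entries independently and without bias, and both sides are scored by the matrix Bernstein bound rather than by their error. Under these rules they came within a factor of $3$ on a class of \emph{data matrices}. They also cautioned that the offline optimum might be out of reach in a stream.

We remove the restrictions on the opponent, the score and the matrix, and ask whether a streaming algorithm can compete with $\opt_s(A)$ itself.

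The answer depends on the number of passes. With slightly more than $\log n$ passes, memory not much larger than the sketch suffices for error $O(\opt_s(A))$. With $o(\log n)$ passes this is impossible even for an algorithm with $n^{2-\delta}$ bits, and with a constant number of passes the loss is polynomial in $n$. The lower bound applies to all algorithms, and to matrices with entries in $\{0,\pm1\}$.

The lower bound also shows that arbitrary order has a large cost. A main purpose of a sketch is to retain the strongest linear trend of $A$, that is, a unit vector $x$ with $\|Ax\|_2$ close to $\|A\|_2$. In our hard matrices one trend is polynomially stronger than all others, and still it cannot be found.

\section{Measure of Optimality and Related Work}\label{sec:past}

Entrywise sampling was introduced by Achlioptas and McSherry~\cite{AM} and refined in~\cite{AHK,DZ,AKL}. Braverman, Krauthgamer, Krishnan and Sapir~\cite{BKKS} extended the sample bound of~\cite{AKL} to all matrices, and showed that it is nearly tight in the worst case when the stable rank is large. These guarantees depend on parameters such as stable rank and numerical sparsity, and make no comparison with $\opt_s(A)$. Indeed, unbiased sampling cannot compete with it. If $A$ is an $n\times n$ Hadamard matrix, $\E B=A$ and $\E\nnz(B)\le n$, then Cauchy--Schwarz gives $\E\|A-B\|_2^2\ge \E\|A-B\|_F^2/n\ge n^2-n$. The zero matrix has squared error $n$.

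In the Frobenius norm our question is trivial, since one pass finds the $s$ largest entries. Musco and Ramesh~\cite{MR} study Frobenius approximation with a prescribed sparsity pattern from matrix-vector products. Like them, we peel off sparse rows and columns, though we do not know the pattern.

The closest lower bounds restrict the algorithm. Simchowitz, El Alaoui and Recht~\cite{SER} bound the number of matrix-vector products needed to find a top eigenvector. Kacham and Woodruff~\cite{KW} show that $\Omega(\log(n^2/k)/\log\log n)$ rounds of $k$ linear measurements are needed to find a rank-one spike in Gaussian noise, a distribution used earlier by Li and Woodruff~\cite{LW}. We start from the same spike. As in those round lower bounds and in~\cite{PWo}, we show that knowledge of it grows by a bounded factor per round.

For unrestricted algorithms, near-quadratic one-pass bounds are known for null vectors~\cite{DKS} and for high-accuracy principal components~\cite{PX}. Price and Xun~\cite{PX} also prove that when rows arrive whole, one pass and near-linear memory find the top singular vector as soon as the gap $\sigma_1/\sigma_2$ is polylogarithmic. A lower bound like ours must therefore exploit the order of the entries.

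\section{Our Approach}\label{sec:approach}

\paragraph{The algorithm.}
Fix a positive definite weight matrix $\rho$. Minimizing $\|\rho^{1/2}(A-B)\|_F$ is a separate sparse regression for each column, and a small random projection of $\rho^{1/2}$ suffices to solve it, as in~\cite{Sar}. This fails for the few columns in which $B$ is dense. We set those aside and recurse on them.

To pass from weighted Frobenius norms to the spectral norm, one would normally choose $\rho$ by matrix multiplicative weights~\cite{AK}. Applying the matrix exponential, however, takes many passes in every round. We use instead the update $\rho\mapsto\rho+M\rho M/\mu$, which takes a constant number. The next lemma shows that it does the work of the exponential, even when the step $1/\mu$ is large.

\begin{lemma}\label{lem:growth}
Let $\rho\succ0$, $0\preceq M\preceq I$, $0<\mu\le1/4$ and $\rho'=\rho+M\rho M/\mu$. For a unit vector $v$ let $g=v^T(\log\rho'-\log\rho)v$. Then $g\ge0$ and
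\[
v^TMv\le 3\sqrt{\frac{g}{\log(1/\mu)}}+8\mu^{1/4}.
\]
\end{lemma}

\paragraph{The lower bound.}
Two players hold matrices whose difference is a strong spike plus weak noise. Both matrices are masked by the same, much larger, Gaussian matrix. Assigning the entries of $A$ to the players at random makes the mask cancel in $A$, although it dominates each half of the stream.

Conditioning on the mask makes the inputs independent, in the spirit of~\cite{BJKS}. We then show that at no time can one player know much more about the spike than the other. Since a player learns nothing by speaking, knowledge grows at most geometrically. The comparison rests on the continuity of entropy under transport, an idea of Polyanskiy and Wu~\cite{PWu}. A direct application is too weak here, and we need the fact that the spike has rank one.

\section{Entry Streams and Statement of Results}\label{sec:results}

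From now on $\|\cdot\|$ is the spectral norm, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_{S_q}$ is the Schatten $q$-norm. Logarithms are natural, $\tO$ hides powers of $\log n$, and $c,c_0,c_1$ are sufficiently large absolute constants. For a set $J$ of columns, $X_J$ is $X$ with all other columns set to zero.

\begin{definition}
Let $A$ be an $m\times n$ matrix, $m\le n$, with integer entries of magnitude $n^{O(1)}$. An \emph{entry stream} lists each non-zero $(i,j,A_{ij})$ once, in an arbitrary order that is repeated in every pass. An algorithm is \emph{$\alpha$-competitive} for budget $s$ if on every entry stream, with probability at least $2/3$, its final memory state determines a matrix $B$ with $\nnz(B)\le s$ and $\|A-B\|\le\alpha\opt_s(A)$.
\end{definition}

Our upper bounds count all working memory. Our lower bound counts only the bits kept between consecutive entries, and random bits are free.

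\begin{theorem}\label{thm:upper}
Let $2\le L\le n$ and $\ell=\log n/\log L$. For every $s$ there is an $O(\sqrt{\ell})$-competitive algorithm that uses $O(\ell\log n\log\log n)$ passes and $\tO(n+Ls)$ bits.
\end{theorem}

\begin{theorem}\label{thm:few}
Fix $\delta\in(0,1)$. There is $\alpha_0(\delta)$ such that for every $\alpha_0\le\alpha\le n$ and every $s$, some $\alpha$-competitive algorithm uses $O_\delta((\log n/\log\alpha)^3)$ passes and $\tO(n+n^\delta s)$ bits.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $p\ge1$ and $\gamma\ge2$ satisfy $\gamma^{c_0p}\le n$. There is a distribution on entry streams of matrices $A\in\{0,\pm1\}^{n\times n}$ with the following property. Let a $p$-pass algorithm with at most $n^2/\gamma^{c_0p}$ bits output a matrix $B$, of any sparsity, and a unit vector $x$. Then with probability at least $0.9$,
\[
\opt_n(A)\le\frac{\|A\|}{\gamma},\quad \sigma_2(A)\le\frac{\|A\|}{\gamma},
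\qquad\text{but}\qquad
\|A-B\|\ge\Big(1-\frac1\gamma\Big)\|A\|,\quad |Ax|\le\frac{\|A\|}{\gamma}.
\]
\end{theorem}

Taking $\gamma=4\alpha$ and using $\opt_s\le\opt_n$ gives the following.

\begin{corollary}\label{cor:lower}
Let $s\ge n$, $\alpha\ge1$ and $0<\delta\le1$. An $\alpha$-competitive algorithm with $n^{2-\delta}$ bits needs at least $\delta\log n/(c_0\log4\alpha)$ passes.
\end{corollary}

The non-zeros of each hard matrix form a full square block of signs, which is a data matrix in the sense of~\cite{AKL}. The offline sketch that we exhibit uses only positions in this block. The table compares the bounds for fixed $\delta$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c||c|}\hline
Passes & Memory & Ratio & Lower bound with $n^{2-\delta}$ bits\\ \hline
constant $p$ & $\tO(n+n^\delta s)$ & $n^{O(p^{-1/3})}$ & ratio $n^{\Omega(1/p)}$\\ \hline
$O(\log n\log\log n)$ & $\tO(n+n^\delta s)$ & $O(1)$ & $\Omega(\log n)$ passes\\ \hline
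$O(\log^2 n\log\log n)$ & $\tO(n+s)$ & $O(\sqrt{\log n})$ & $\Omega(\log n/\log\log n)$ passes\\ \hline
\end{tabular}
\end{center}

We leave two questions open. One is the correct power of $p$ in the first row. The other is running time: our algorithms search exhaustively between passes, and we do not claim that they are fast.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

If $\nnz(A)\le s$ we store $A$. Otherwise $\opt_s(A)\ge1$. Let $\cB$ be the set of $s$-sparse matrices whose entries lie on the \emph{grid} of multiples of $1/n$ of magnitude $n^{O(1)}$. Rounding an optimal sketch gives $B^*\in\cB$ with $\|A-B^*\|\le2\opt_s(A)$.

We run in parallel one copy of the algorithm for each $\eps\in\{1,2,4,\dots,n^{O(1)}\}$, and use the smallest $\eps$ whose copy does not report failure. Call $\eps$ \emph{valid} if $\eps\ge\|A-B^*\|$. Some valid $\eps$ is at most $4\opt_s(A)$.

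Write $\|X\|_\diamond=\|X\|_{S_{2q}}$ for $q=\lceil\log_2n\rceil$, so that $\|X\|\le\|X\|_\diamond\le2\|X\|$. For a stored sparse $X$, the number $\|X\|_\diamond^{2q}=\sum_ie_i^T(XX^T)^qe_i$ can be computed exactly with $\tO(n)$ more bits.

\subsection{Reduction to eliminating columns}

An \emph{eliminator with loss $\beta$} is given an $a\times b$ submatrix of $A$ or $A^T$ with $a\le b$. We again call this submatrix $A$, and restrict $B^*$ accordingly. The eliminator either reports failure, or returns a stored matrix $C$ and a set $J$ that omits fewer than $b/L$ columns, with $\|(A-C)_J\|\le\beta\eps$. It does not report failure if $\eps$ is valid. It may violate these requirements with probability $n^{-5}$.

\begin{lemma}\label{lem:reduce}
An eliminator with loss $\beta\ge1$ yields an $O(\beta\sqrt\ell)$-competitive algorithm. The number of passes grows by a factor $O(\ell)$ and the memory by a factor $O(\log^2n)$, plus $\tO(n+s)$ bits.
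\end{lemma}

\begin{proof}
Apply the eliminator and keep $C_J$. Recurse on the omitted columns, transposing when rows outnumber columns. Each call divides the area of the remaining block by more than $L$, so nothing remains after $O(\ell)$ calls. Let $\hat A$ be the assembled estimate.

The matrix $A-\hat A$ is a sum of $O(\ell)$ blocks of norm at most $\beta\eps$. Those from untransposed calls have disjoint column sets, and the others have disjoint row sets. Hence $\|A-\hat A\|=O(\beta\eps\sqrt\ell)$. Output the $B\in\cB$ that minimizes $\|B-\hat A\|_\diamond$. Then $\|B-\hat A\|\le2\|B^*-\hat A\|$, and the triangle inequality finishes the proof.
\end{proof}

Weight matrices are too large to store, so we use random stand-ins. Fix $1\le d\le a$. An $a\times k$ matrix $Y$ is a \emph{proxy} for $\rho\succeq0$ if
\[
\tfrac12\tr\rho\le\|Y\|_F^2\le2\tr\rho\qquad\text{and}\qquad\tfrac12x^T\rho x\le|Y^Tx|^2\le2x^T\rho x
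\]
whenever $x$ is a column of $A$ minus a $d$-sparse vector.

\begin{lemma}\label{lem:proxy}
Let $Y$ be random, with columns in the range of $\rho$. Suppose that for each fixed $W\succeq0$ we have $|\tr(WYY^T)-\tr(W\rho)|\le\frac14\tr(W\rho)$, except with probability $n^{-cd}$. Then $Y$ is a proxy for $\rho$, except with probability $n^{-10}$.
\end{lemma}

\begin{proof}
The first condition is the case $W=I$. The vectors in the second lie in at most $n^{d+1}$ subspaces of dimension at most $d+1$. In each, working modulo the kernel of $\rho$, take a $1/4$-net of size $9^{d+1}$ of the unit sphere of the norm $\sqrt{x^T\rho x}$. Apply the hypothesis to $W=xx^T$ for all net points. A quadratic form bounded by $1/4$ in absolute value on such a net is bounded by $1/2$ on the sphere.
\end{proof}

A \emph{sign matrix} $\Omega$ has $k$ columns and independent uniform entries $\pm1/\sqrt k$. By the Hanson--Wright inequality~\cite{RV}, for every fixed $F$ and $0<\xi<1$,
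\begin{equation}\label{eq:jl}
\Pr\Big[\big|\|F\Omega\|_F^2-\|F\|_F^2\big|>\xi\|F\|_F^2\Big]\le2e^{-\xi^2k/c}.
\end{equation}

\subsection{The eliminator}

Let $j_0$ be a large constant, and let $j_1=O(\log n)$ satisfy $j_1\ge j_0$ and $2^{j_1}\ge\|A\|$. Put
\[
T_j=\lceil c\log n/j\rceil,\qquad \bar T=\sum_{j=j_0}^{j_1}T_j=O(\log n\log\log n),\qquad d=\min\{a,\lceil L\bar Ts/b\rceil\}.
\]

\begin{algorithm}[h]
\caption{Eliminate most columns of an $a\times b$ block $A$}\label{alg:elim}
\begin{algorithmic}[1]
\State $C\leftarrow0$ and $J\leftarrow[b]$
\For{$j=j_1,j_1-1,\dots,j_0$}
  \State $\lambda\leftarrow2^j\eps$, \ $\mu\leftarrow4^{-j}$, \ $T\leftarrow T_j$, \ $\rho_0\leftarrow I$
  \For{$t=1,\dots,T$}
    \State Obtain a proxy $Y$ for $\rho_{t-1}$ and compute $Y^TA$
    \State For $B\in\cB$, let $J(B)$ be the set of columns of $J$ in which $B$ has at most $d$ non-zeros
    \State Find $B_t\in\cB$ with $\|Y^T(A-B_t)_{J(B_t)}\|_F\le2\eps\|Y\|_F$ and $\|(B_t-C)_{J(B_t)}\|_\diamond\le4\lambda$, or fail\label{step:search}
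    \State $J\leftarrow J(B_t)$
    \State Define $X_t=(A-B_t)_J$, \ $M_t=X_tX_t^T/(25\lambda^2)$, \ $\rho_t=\rho_{t-1}+M_t\rho_{t-1}M_t/\mu$
  \EndFor
  \State $C\leftarrow\frac1T\sum_tB_t$
\EndFor
\State \textbf{return} $C$ and $J$
\end{algorithmic}
\end{algorithm}

The matrices $X_t$, $M_t$ and $\rho_t$ in Algorithm~\ref{alg:elim} are never stored. We first prove the lemma that governs their growth.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For $x>0$ let $P(x)=x(\rho+xI)^{-1}$ and $P'(x)=x(\rho'+xI)^{-1}$. Since $\rho'\succeq\rho$, we have $0\preceq P(x)-P'(x)\preceq I$. The integral formula for the logarithm gives
\[
g=\int_0^\infty v^T(P(x)-P'(x))v\,\frac{dx}x\ \ge\ \int_0^\infty|(P(x)-P'(x))v|^2\,\frac{dx}x .
\]
Let $w=\mu^{-1/2}\ge2$. By averaging, there is $x_0\in[1,w)$ such that, with $x_i=x_0w^i$, $P_i=P(x_i)$ and $P_i'=P'(x_i)$,
\begin{equation}\label{eq:grid}
\sum_{i\in\mathbb Z}|(P_i-P_i')v|^2\le\frac{g}{\log w}=\frac{2g}{\log(1/\mu)} .
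\end{equation}

Let $y_i=(P_{i+1}-P_i)v$. The matrices $P_{i+1}-P_i$ are positive semidefinite and sum to $I$, so $\sum_i|y_i|^2\le1$. Telescoping $\ip{P_iv}{MP_iv}$ gives
\[
v^TMv=\sum_i\ip{(P_i+P_{i+1})v}{My_i}.
\]
Replace $P_i+P_{i+1}$ by $P_i'+P_{i+1}'$. By~\eqref{eq:grid} and Cauchy--Schwarz, the sum changes by at most $3\sqrt{g/\log(1/\mu)}$.

To bound the new sum, let $f_i(z)=x_iz/(z+x_i)^2$. Since $f_i(z)\le\min\{z/x_i,x_i/z\}$, we have $\sum_if_i(z)\le4$ for all $z>0$. From $M\rho M\preceq\mu\rho'$ we get
\[
|\rho^{1/2}MP_l'v|^2\le\mu\, v^TP_l'\rho'P_l'v=\mu x_l\,v^Tf_l(\rho')v .
\]
From $0\le\frac{x_{i+1}}{z+x_{i+1}}-\frac{x_i}{z+x_i}\le\frac z{z+x_i}$ we get $|\rho^{-1/2}y_i|^2\le x_i^{-1}v^Tf_i(\rho)v$. Thus for $l\in\{i,i+1\}$,
\[
|\ip{P_l'v}{My_i}|\le\sqrt{\mu w}\,\big(v^Tf_l(\rho')v\big)^{1/2}\big(v^Tf_i(\rho)v\big)^{1/2}.
\]
By Cauchy--Schwarz, the sum over $i$ and both choices of $l$ is at most $8\sqrt{\mu w}=8\mu^{1/4}$.
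\end{proof}

\begin{lemma}\label{lem:correct}
If every $Y$ is a proxy, Algorithm~\ref{alg:elim} meets the requirements of an eliminator with loss $2^{j_0}$.
\end{lemma}

\begin{proof}
If $d=a$ no column is dropped. Otherwise each of the $\bar T$ rounds drops fewer than $s/d\le b/(L\bar T)$ columns.

We show that $\|(A-C)_J\|\le\lambda$ at the start of each iteration of the outer loop, and $\|(A-C)_J\|\le\lambda/2$ at its end. The first bound holds initially. Assume it at the start of an iteration.

If $\eps$ is valid then $B^*$ passes both tests in Step~\ref{step:search}, because
\[
\|Y^T(A-B^*)_{J(B^*)}\|_F^2\le2\eps^2\tr\rho_{t-1}\le4\eps^2\|Y\|_F^2,
\qquad \|(B^*-C)_{J(B^*)}\|_\diamond\le2(\eps+\lambda)\le4\lambda .
\]

Whether or not $\eps$ is valid, any $B_t$ that passes satisfies $\|X_t\|\le5\lambda$ and $\tr(\rho_{t-1}X_tX_t^T)\le16\eps^2\tr\rho_{t-1}$. So $0\preceq M_t\preceq I$ and $\tr(\rho_{t-1}M_t^2)\le\tr(\rho_{t-1}M_t)\le\mu\tr\rho_{t-1}$. Therefore $\tr\rho_t\le2\tr\rho_{t-1}$, and every unit vector $v$ has
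\[
\sum_{t=1}^Tv^T(\log\rho_t-\log\rho_{t-1})v=v^T(\log\rho_T)v\le\log n+T .
\]
Lemma~\ref{lem:growth} and Cauchy--Schwarz now give
\[
\Big\|\frac1T\sum_tM_t\Big\|\le3\sqrt{\frac{\log n+T}{Tj\log4}}+8\cdot2^{-j/2}\le\frac1{100},
\]
by the choice of $T_j$ and $j_0$. Hence $\|\frac1T\sum_tX_t\|^2\le\|\frac1T\sum_tX_tX_t^T\|\le\lambda^2/4$. On the columns that remain in $J$, the matrix $\frac1T\sum_tX_t$ equals $A$ minus the new $C$.
\end{proof}

\begin{lemma}\label{lem:implement}
Algorithm~\ref{alg:elim} can be run with three passes per round and $\tO(n+Ls)$ bits, so that every $Y$ is a proxy except with probability $n^{-5}$.
\end{lemma}

\begin{proof}
Let $k=\Theta(T^2d\log n)$ be a sufficiently large perfect square. At the start of an outer iteration, draw independent $a\times k$ sign matrices $Y^{(1)}_0,\dots,Y^{(T)}_0$. Round $t$ uses $Y=Y^{(t)}_{t-1}$. After round $i$, for every $t>i$, set
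\[
Y^{(t)}_i=\Big[\,Y^{(t)}_{i-1}\quad \mu^{-1/2}M_iY^{(t)}_{i-1}\,\Big]\,\Omega^{(t)}_i,
\]
where $\Omega^{(t)}_i$ is a fresh $2k\times k$ sign matrix. One pass computes $Y^TA$, and two more multiply by $X_i^T$ and $X_i$.

The matrices $M_1,\dots,M_{t-1}$ are independent of all random signs with superscript $t$. Condition on them and drop the superscript. Given $W\succeq0$, define $W_{t-1}=W$ and $W_{i-1}=W_i+M_iW_iM_i/\mu$, so that $\tr W_0=\tr(W\rho_{t-1})$. Apply~\eqref{eq:jl} with $\xi=1/(10T)$ and $F=W_i^{1/2}[Y_{i-1}\ \ \mu^{-1/2}M_iY_{i-1}]$. It shows that $\tr(W_iY_iY_i^T)$ is within a factor $1\pm\xi$ of $\|F\|_F^2=\tr(W_{i-1}Y_{i-1}Y_{i-1}^T)$. Likewise $\tr(W_0Y_0Y_0^T)$ is within $1\pm\xi$ of $\tr W_0$. These at most $T$ estimates all hold except with probability $2Te^{-\xi^2k/c}$. So Lemma~\ref{lem:proxy} applies, and we take a union bound over the rounds.

Since $d\le a\le b$, we store $\tO(bd+s)=\tO(n+Ls)$ numbers. Each is a rational with polylogarithmically many bits. Step~\ref{step:search} enumerates $\cB$ using only $Y$, $Y^TA$ and $C$.
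\end{proof}

Lemmas~\ref{lem:reduce}, \ref{lem:correct} and~\ref{lem:implement} together prove Theorem~\ref{thm:upper}.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We first analyze a two-player game and then embed it in an entry stream. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information.

\subsection{A masked spike}

Let $\tau,K\ge1$. Let $u,v\in\R^N$ and $W_1,W_2,Z/K\in\R^{N\times N}$ have independent standard Gaussian entries, and put
\[
\Lambda=\frac{\tau}{\sqrt N}\,uv^T,\qquad Z'=Z+\Lambda .
\]
Alice holds $X=Z'+W_1$ and Bob holds $Y=Z+W_2$.

\begin{lemma}\label{lem:game}
If a deterministic protocol exchanges $t$ messages of bounded length, then its transcript $\Pi$ satisfies
\[
I(u,v;\Pi)\le(c\tau^2)^{t+1}\Big(\frac{H(\Pi)}N+\frac N{K^2}+1\Big).
\]
\end{lemma}

We use three standard facts.

\begin{itemize}
\item[(a)] If $w$ is a standard Gaussian vector and $U$ is any random variable, then on a larger probability space there is a standard Gaussian $w_0$, independent of $U$, with $\E|w-w_0|^2\le2I(w;U)$. In particular $\E|\E[w\mid U]|^2\le2I(w;U)$. This is Talagrand's transport inequality~\cite{Tal}, applied to the law of $w$ given $U$.

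\item[(b)] Let $V$ have a positive Schwartz density $f$, let $w$ be an independent standard Gaussian vector, and let $T$ be linear. Then $h(V+Tw)-h(V)\le\frac12\E|T^*\nabla\log f(V)|^2$. Indeed, by de Bruijn's identity~\cite{Sta}, the derivative of $h(V+\sqrt\theta\,Tw)$ in $\theta$ is the same expression for the density of $V+\sqrt\theta\,Tw$, whose score is a conditional expectation of $\nabla\log f(V)$.

\item[(c)] An $N\times N$ matrix with independent centered entries of subgaussian norm at most $\sigma$ has spectral norm at most $c\sigma(\sqrt N+y)$, except with probability $2e^{-y^2}$~\cite[Theorem 4.4.5]{Ver}.
\end{itemize}

Call a positive function $f$ \emph{$\kappa$-regular} if $\log f(z)+\frac\kappa2\|z\|_F^2$ is convex. The parameters add under products. The property is preserved by translation, and by mixtures because sums of log-convex functions are log-convex. We need two auxiliary lemmas, valid for the transcript $\Pi$ of any protocol as above.

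\begin{lemma}\label{lem:score}
Let $V$ be $Z$ or $Z'$. Given $\Pi=\pi$, the density $f_\pi$ of $V$ is a positive, $3$-regular Schwartz function. The score $G=\nabla\log f_\Pi(V)$ equals $\E[\Xi\mid V,\Pi]$, where $\Xi=W_1+W_2-Z/K^2$, and
\[
\E\|G\|_F^2\le \mathcal J:=8H(\Pi)+2N^2/K^2 .
\]
\end{lemma}

\begin{proof}
The event $\Pi=\pi$ is a rectangle $\{X\in\mathcal X,\ Y\in\mathcal Y\}$, which we may assume has positive probability. Let $g_1(z)=\Pr[z+W_1\in\mathcal X]$ and $g_2(z)=\Pr[z+W_2\in\mathcal Y]$. These are mixtures of translated Gaussian densities. So they are positive and $1$-regular, and all their derivatives are bounded. The density $g_0$ of $Z$ is also $1$-regular.

Given $u,v,\pi$, the density of $Z$ is proportional to $g_0(z)g_1(z+\Lambda)g_2(z)$, and that of $Z'$ is its translate by $\Lambda$. Averaging over $u,v$ proves the first claim.

Since $\nabla g_1(z)=\E[W_1\mathbf 1\{z+W_1\in\mathcal X\}]$, and similarly for $g_2$, both conditional densities have score $\E[\Xi\mid Z,u,v,\Pi]$. The score of a mixture is the posterior mean of the scores of its components, so $G=\E[\Xi\mid V,\Pi]$.

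Finally, $I(W_1,W_2;Z,u,v,\Pi)\le H(\Pi)$. By (a), $\E\|\E[W_1+W_2\mid Z,u,v,\Pi]\|_F^2\le4H(\Pi)$. Also $\E\|Z/K^2\|_F^2=N^2/K^2$. Jensen's inequality gives the bound.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $V$ be $Z$ or $Z'$, and let $D=I(u,v;V,\Pi)$. Then
\[
h(V\pm\Lambda\mid\Pi)-h(V\mid\Pi)\le O(\tau^2)\,(D+\mathcal J/N+1).
\]
\end{lemma}

\begin{proof}
The argument is the same for both signs, so take the plus sign.

\emph{Step 1: an independent spike.} By (a) there is a standard Gaussian pair $(u_0,v_0)$, independent of $(V,\Pi)$, with $\E|u-u_0|^2+\E|v-v_0|^2\le2D$. Let $\Lambda_0=\tau u_0v_0^T/\sqrt N$ and $V_0=V+\Lambda_0$. Put
\[
D_0=I(u_0,v_0;V_0,\Pi)=h(V_0\mid\Pi)-h(V\mid\Pi).
\]
Since $u_0$, $v_0$ and $\Pi$ are independent, $D_0\le I(u_0;V_0\mid\Pi,v_0)+I(v_0;V_0\mid\Pi,u_0)$. Given $v_0$, the matrix $\Lambda_0$ is linear in $u_0$. So by (b) the first term is at most $\frac{\tau^2}{2N}\E|Gv_0|^2\le\frac{\tau^2\mathcal J}{2N}$. The second term is symmetric. Hence
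\begin{equation}\label{eq:D0}
D_0\le\tau^2\mathcal J/N .
\end{equation}

\emph{Step 2: back to the true spike.} Let $f^0_\pi$ be the density of $V_0$ given $\Pi=\pi$. It is a mixture of translates of $f_\pi$. So it is $3$-regular, and its score is $G_0=\E[G\mid V_0,\Pi]$. Let
\[
R=\Lambda-\Lambda_0=\frac\tau{\sqrt N}\big((u-u_0)v^T+u_0(v-v_0)^T\big).
\]
Entropy is at most cross entropy, so regularity gives
\begin{equation}\label{eq:cross}
h(V+\Lambda\mid\Pi)\le-\E\log f^0_\Pi(V_0+R)\le h(V_0\mid\Pi)-\E\ip{G_0}R+\tfrac32\E\|R\|_F^2 .
\end{equation}

Let $\xi$ be any of $|v|^2$, $|u_0|^2$ and $\|G_0\|^2$. Then $\E(\xi-c_1N)_+^2=O(e^{-N})$. For $\|G_0\|^2$ this follows from (c), applied to $\Xi$, and Jensen's inequality. By Cauchy--Schwarz, every $\zeta\ge0$ with $\E\zeta^2=O(N^2)$ satisfies
\begin{equation}\label{eq:tail}
\E[\xi\zeta]\le O(N)(\E\zeta+1).
\end{equation}
This applies when $\zeta$ is the squared distance between two standard Gaussian vectors, however they are coupled. In particular $\E\|R\|_F^2\le O(\tau^2)(D+1)$.

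\emph{Step 3: the linear term.} By (a) there is a standard Gaussian pair $(u_1,v_1)$, independent of $(V_0,\Pi)$, with $\E|u_0-u_1|^2+\E|v_0-v_1|^2\le2D_0$. It is independent of $G_0$, and $\E|v-v_1|^2\le4D+4D_0$. By~\eqref{eq:tail} and~\eqref{eq:D0},
\[
\E|G_0v|^2\le2\E|G_0v_1|^2+2\E\big[\|G_0\|^2|v-v_1|^2\big]
\le2\mathcal J+O(N)(D+D_0+1)\le O(N\tau^2)(D+\mathcal J/N+1).
\]
The same bound holds for $\E|G_0^Tu_0|^2$. Therefore
\[
|\E\ip{G_0}R|\le\frac\tau{\sqrt N}\sqrt{2D}\Big(\sqrt{\E|G_0v|^2}+\sqrt{\E|G_0^Tu_0|^2}\Big)\le O(\tau^2)(D+\mathcal J/N+1).
\]
Substitute these bounds and~\eqref{eq:D0} into~\eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $\Pi_i$ be the first $i$ messages, $\varphi_i=I(u,v;Z,\Pi_i)$ and $\varphi_i'=I(u,v;Z',\Pi_i)$. Given $u,v,\Pi_i$, the matrices $Z$ and $Z'$ are translates and have equal entropy. Hence
\[
\varphi_i'-\varphi_i=h(Z'\mid\Pi_i)-h(Z\mid\Pi_i).
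\]
Let $\beta=H(\Pi)/N+N/K^2+1$. Lemma~\ref{lem:entropy}, applied to $Z'=Z+\Lambda$ and to $Z=Z'-\Lambda$, gives
\begin{equation}\label{eq:balance}
\max\{\varphi_i,\varphi_i'\}+\beta\le c\tau^2\big(\min\{\varphi_i,\varphi_i'\}+\beta\big).
\end{equation}

Given $Z'$, Alice's input is independent of $(u,v,Y)$, and this remains true after conditioning on a rectangle. So a message from Alice leaves $\varphi'$ unchanged. In the same way, a message from Bob leaves $\varphi$ unchanged. Thus $\min\{\varphi_{i+1},\varphi_{i+1}'\}\le\max\{\varphi_i,\varphi_i'\}$. Since $\varphi_0=0$, induction with~\eqref{eq:balance} yields $I(u,v;\Pi)\le\varphi_t\le(c\tau^2)^{t+1}\beta$.
\end{proof}

\subsection{From the game to a stream}

The offline sketch comes from an expander, as in~\cite{BDM}.

\begin{lemma}\label{lem:rankone}
For unit vectors $x,y\in\R^{n_0}$ and every integer $\Delta\ge3$, some matrix with at most $2n_0\Delta$ non-zeros is within $4/\sqrt\Delta$ of $xy^T$ in spectral norm.
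\end{lemma}

\begin{proof}
Let $m_i=\lceil n_0x_i^2\rceil$, so that $\sum_im_i\le2n_0$. Build an $n_0\times2n_0$ matrix $U$ that has $m_i$ columns equal to $(x_i/m_i)e_i$ for each $i$, and zero columns otherwise. Then $U\mathbf1=x$ and $\|U\|^2\le1/n_0$. Build $U'$ from $y$ in the same way.

By~\cite{MSS} there is a $\Delta$-regular bipartite multigraph with $2n_0$ vertices on each side whose biadjacency matrix $F$ has second singular value at most $2\sqrt\Delta$. Thus $\|\frac{2n_0}\Delta F-\mathbf1\mathbf1^T\|\le4n_0/\sqrt\Delta$. The matrix $\frac{2n_0}\Delta UFU'^T$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With $c$ from Lemma~\ref{lem:game}, set
\[
\tau=c_1\gamma,\quad\Gamma=(c\tau^2)^{2p+1},\quad K=\lceil\tau\sqrt\Gamma\rceil,\quad\Delta=\lceil\tau^2\rceil,\quad N=\Big\lfloor\frac n{2\Delta K^2}\Big\rfloor,\quad n_0=NK^2 .
\]
We choose $c_1$ first and $c_0$ afterwards. Each of $\tau,\Gamma,K,\Delta,2p$ is $\gamma^{O(p)}$. So for large $c_0$ we have $N\ge\Gamma\tau^4$, and the memory $S$ satisfies $2pS\le N^2/(\Gamma\tau^2)$. The implicit constants below do not depend on $c_0$ or $c_1$.

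\emph{The stream.} Let $\chi(z)=\max\{-1,\min\{1,z/K\}\}$. The matrix $A$ vanishes outside its leading $n_0\times n_0$ block. Divide this block into $N\times N$ cells of size $K^2\times K^2$. A fair public coin assigns each position to Alice or Bob. In cell $(i,j)$, Alice's positions receive independent signs with mean $\chi(X_{ij})$, and Bob's receive independent signs with mean $-\chi(Y_{ij})$. The signs are generated from public uniform random numbers. The stream lists Alice's entries and then Bob's.

\emph{The matrix.} Let $Q_{ij}=\chi(X_{ij})-\chi(Y_{ij})$. Given $X$ and $Y$, the entries of the block are independent signs with mean matrix $\frac12Q\otimes\mathbf1\mathbf1^T$. By (c), the block is within $O(\sqrt{n_0})$ of this matrix, except with probability $0.01$.

With probability $0.99$ we have $|u|^2,|v|^2\ge N/2$, $\max_{ij}|\Lambda_{ij}|\le1$ and $\sum_{ij}\Lambda_{ij}^4=O(\tau^4)$. Condition on such $u,v$. The entries of $Q$ are then independent, and $|Q_{ij}|\le(1+|(W_1-W_2)_{ij}|)/K$. By (c), $Q$ is within $O(\sqrt N/K)$ of its mean, except with probability $0.01$.

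The mean of $Q_{ij}$ is $\psi(\Lambda_{ij})$, where $\psi(z)=\E\chi(z+\sqrt{K^2+1}\,w)$ for a standard Gaussian $w$. We have $\psi(0)=0$ and
\[
\psi'(z)=\tfrac1K\Pr\big[|z+\sqrt{K^2+1}\,w|\le K\big].
\]
So $\psi'(0)\ge1/(2K)$ and $|\psi''|\le1/K^2$. The mean of $Q$ therefore differs from $\psi'(0)\Lambda$ by $O(\tau^2/K^2)=O(\sqrt N/K)$ in Frobenius norm.

Tensoring with $\mathbf1\mathbf1^T$ multiplies norms by $K^2$, and $K\sqrt N=\sqrt{n_0}$. Let $\iota:\R^N\to\R^n$ be the isometry $z\mapsto(z\otimes\mathbf1/K,\,0)$, and let $\bar u=\iota u/|u|$ and $\bar v=\iota v/|v|$. We conclude that with probability $0.95$,
\begin{equation}\label{eq:spike}
A=\lambda\bar u\bar v^T+E,\qquad\lambda\ge\tau\sqrt{n_0}/8,\qquad\|E\|=O(\sqrt{n_0})=O(\lambda/\tau).
\end{equation}
Then $\|A\|=(1+O(1/\tau))\lambda$ and $\sigma_2(A)=O(\lambda/\tau)$. Since $2n_0\Delta\le n$, Lemma~\ref{lem:rankone} gives $\opt_n(A)=O(\lambda/\tau)$.

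\emph{The output.} Fix the public randomness and the random bits of the algorithm. The players simulate $p$ passes with $2p$ messages of $S$ bits, the last being the final memory state. By Lemma~\ref{lem:game},
\[
I(u,v;\Pi)\le\Gamma\Big(\frac{2pS}N+\frac N{K^2}+1\Big)\le\frac{3N}{\tau^2}.
\]
By (a), $(u,v)$ is within mean squared distance $6N/\tau^2$ of a standard Gaussian pair $(u_0,v_0)$ independent of $\Pi$.

Let $\Psi=\iota^TB\iota/\|B\|$, with $\Psi=0$ if $B=0$. Both $\iota^Tx$ and $\Psi$ are functions of $\Pi$ of norm at most $1$. Comparing with $(u_0,v_0)$ gives
\[
\E|\ip{\iota^Tx}v|\le1+\frac{\sqrt{6N}}\tau=O\Big(\frac{\sqrt N}\tau\Big),
\qquad
\E|u^T\Psi v|\le\sqrt N+\frac{2\sqrt6N}\tau=O\Big(\frac N\tau\Big).
\]
Average over the fixed randomness and use Markov's inequality. With probability $0.9$, we have~\eqref{eq:spike} together with $|\ip x{\bar v}|=O(1/\tau)$ and $|\bar u^TB\bar v|=O(\|B\|/\tau)$.

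On this event $|Ax|=O(\lambda/\tau)$. If $\|B\|\ge2\|A\|$ then $\|A-B\|\ge\|A\|$. Otherwise
\[
\|A-B\|\ge\bar u^T(A-B)\bar v\ge(1-O(1/\tau))\lambda .
\]
Since $\tau=c_1\gamma$, all four claims hold when $c_1$ is large.
\end{proof}

\appendix

\section{Competitive Sketching in Few Passes}

Here we prove Theorem~\ref{thm:few}. Algorithm~\ref{alg:elim} only halves the error in each outer iteration. To gain a polynomial factor at once, we choose, among all corrections that fit the proxy, the one of least Schatten norm. We double the Schatten exponent in stages, as is done for $\ell_p$ regression in~\cite{AS}. The notation is that of Section~\ref{sec:upper}.

\begin{lemma}\label{lem:fast}
Let $Q\ge2$ and $1/\eta$ be powers of two with $1/n\le\eta\le(20Q)^{-5Q}$. There is an eliminator with loss $2n^{1/(2Q)}\eta^{-1/2}$ that uses $O(Q^2\log n/\log(1/\eta))$ passes and $\tO(n+Ls/\eta)$ bits.
\end{lemma}

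\begin{proof}
The eliminator has stages $q=2,4,\dots,Q$. Stage $q$ is allowed $T_q=O(q\log n/\log(1/\eta))$ rounds, and reports failure if it needs more. Put
\[
\bar T=\sum_qT_q=O(\log n),\qquad d=\min\Big\{a,\Big\lceil\frac{L\bar Ts}{\eta b}\Big\rceil\Big\},\qquad\Theta_q=n(\eps^2/\eta)^q .
\]
Start with $C=0$ and $J=[b]$. At the start of a round write $R=(A-C)_J$, $M=RR^T$ and $\Phi=\tr M^q$. The round has three steps.

\begin{enumerate}
\item Draw a sign matrix $\Omega$ with $O(d\log n)$ columns. In $q$ passes compute $Y=M^{q/2-1}R\Omega$ and $Y^TA$. By~\eqref{eq:jl} and Lemma~\ref{lem:proxy}, we may assume that $Y$ is a proxy for $M^{q-1}$. The columns of $C$ are always $d$-sparse, so $F=\|Y^TR\|_F^2$ lies in $[\Phi/2,2\Phi]$. If $F\le2\Theta_q$, end the stage.

\item Remove from $J$ every column $j$ with $|Y^TRe_j|^2>L\bar TF/b$. There are fewer than $b/(L\bar T)$ of them.

\item Among grid matrices $B$ with $d$-sparse columns and $\|Y^T(A-B)_J\|_F^2\le5\eta F$, choose one that minimizes $\|(B-C)_J\|_{S_{2q}}$, and set $C\leftarrow B$. If there is none, report failure.
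\end{enumerate}

The bounds on passes, memory and omitted columns follow from this description. When stage $q$ ends, $\Phi\le4\Theta_q$. For $q=Q$ this gives the stated loss.

It remains to rule out failure when $\eps$ is valid. Every stage starts with $\Phi\le n^{O(1)}\Theta_q$. For $q=2$ this follows from the bound on the entries, and later from $\tr M^{2q}\le(\tr M^q)^2\le16n\Theta_{2q}$. A stage ends once $\Phi\le\Theta_q$. So it suffices to show that Step 3 succeeds and multiplies $\Phi$ by at most $\eta^{1/(5q)}$.

Rescale so that $\Phi=1$. Since the stage did not end, $\Theta_q<1$, that is, $\eps^2n^{1/q}<\eta$. Let $R_1=R_J$ after Step 2.

\emph{Step 3 succeeds.} Let $B^\circ$ agree with $B^*$ in the columns where $B^*$ is $d$-sparse, and with $C$ in the others. The former columns contribute at most $2\eps^2\tr M^{q-1}\le2\eps^2n^{1/q}\le4\eta F$ to $\|Y^T(A-B^\circ)_J\|_F^2$. The latter number at most $\eta b/(L\bar T)$, so by Step 2 they contribute at most $\eta F$. Thus $B^\circ$ is admissible. Setting columns to zero does not increase a Schatten norm, so
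\[
\|(B^\circ-C)_J\|_{S_{2q}}\le\|(B^*-C)_J\|_{S_{2q}}\le\|R_1\|_{S_{2q}}+\sqrt\eta .
\]

\emph{The potential drops.} For the chosen $B$, let $U=(B-C)_J$ be the correction and $X=R_1-U$ the new residual. We have
\[
\|U\|_{S_{2q}}\le\|R_1\|_{S_{2q}}+\sqrt\eta,\qquad\|X\|_{S_{2q}}\le3,\qquad\|M^{(q-1)/2}X\|_F^2\le20\eta .
\]
Let $w_i=\|M^{i/2}X\|_{S_{2q/(i+1)}}$ for $0\le i\le q-1$. H\"older's inequality for Schatten norms gives $w_i^2=\|X^TM^iX\|_{S_{q/(i+1)}}\le w_{i-1}w_{i+1}$ for $1\le i\le q-2$. With $\kappa=(20\eta)^{1/(2q)}\ge\sqrt\eta$, it follows that
\[
\|R_1^TX\|_{S_q}\le\|R^TX\|_{S_q}=w_1\le w_0^{1-1/(q-1)}\,w_{q-1}^{1/(q-1)}\le3\kappa .
\]
Put $y=\|R_1\|_{S_{2q}}^2\le1$. Since $R_1^TR_1+X^TX=U^TU+R_1^TX+X^TR_1$,
\[
\|R_1^TR_1+X^TX\|_{S_q}\le y+3\sqrt\eta+6\kappa\le y+9\kappa .
\]
McCarthy's inequality~\cite{McC} states that $\tr(P+P')^q\ge\tr P^q+\tr P'^q$ for $P,P'\succeq0$ and $q\ge1$. Our assumption on $\eta$ gives $\sqrt\kappa\le\eta^{1/(5q)}\le1/(20Q)$. Hence the new potential is
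\[
\tr(X^TX)^q\le(y+9\kappa)^q-y^q\le(1+9\kappa)^q-1\le18q\kappa\le\sqrt\kappa\le\eta^{1/(5q)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $r=\log n/\log\alpha\ge1$ and $L=\lceil n^{\delta/2}\rceil$, so that $\ell=O(1/\delta)$. Choose powers of two $Q\in[2r,4r)$ and $1/\eta\in(\alpha^{\delta/2}/2,\alpha^{\delta/2}]$. For large $\alpha_0$ we have $\log(1/\eta)\ge\frac\delta4\log\alpha$.

If $\eta\le(20Q)^{-5Q}$, Lemmas~\ref{lem:reduce} and~\ref{lem:fast} give ratio $O(\sqrt{\alpha/\delta})\le\alpha$, with $O_\delta(r^3)$ passes and $\tO(n+n^\delta s)$ bits.

Otherwise $\log\alpha=O_\delta(r\log2r)$, and so $\log n=O_\delta(r^2\log2r)$. Theorem~\ref{thm:upper} then gives ratio $O(\delta^{-1/2})\le\alpha$ within the same memory, with $O_\delta(\log n\log\log n)=O_\delta(r^3)$ passes.
\end{proof}

\end{document}
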